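Claude

*Autonomous unpublished manuscript*

CYBERNETICS AND CONTROL THEORY

# ON THE LENGTH OF EXPERIMENTS THAT DECODE COUNTER MACHINES OF UNKNOWN SIZE

**Abstract.** Barzdin showed that a finite automaton with an arbitrary graph and random outputs can be decoded, with probability $1-\varepsilon$, by a single experiment of polynomial length, with no bound given on its number of states $k$. We determine what becomes of this theorem when the automaton has unbounded storage. We consider deterministic real-time machines over fixed alphabets, with an independent uniform output on every instruction, and fix $\varepsilon$. With one counter driven by the input, the optimal length is $k^{\Theta(\log\log k)}$. With one counter driven by the machine, it is doubly exponential, between $2^{2^{ck}}$ and $2^{2^{Ck\log^2k}}$; resets reduce it to a single exponential. With a stack, decoding is still possible. With two counters or a Turing tape, no algorithm guarantees any fixed positive probability of success.

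Throughout, a **machine** is a deterministic real-time transducer with states $q_1,\ldots,q_k$ and a storage of some fixed type. The alphabets $X=\{x_1,\ldots,x_a\}$ and $Y=\{y_1,\ldots,y_b\}$ are fixed, $a,b\ge2$, and constants may depend on them. The machine starts in $q_1$ with empty storage. At each step it reads a letter of $X$, tests the storage, and executes the **instruction** attached to the triple (state, outcome of the test, letter). The instruction changes the state, operates on the storage and prints a letter of $Y$. Erasing the printed letters from all instructions leaves the **graph** of the machine. A **configuration** is a state together with the contents of the storage, and $\alpha w$ denotes the configuration to which the word $w$ leads from $\alpha$. A word **separates** two configurations if it draws different outputs from them. If no word does, they are **equivalent**.

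In a **counter machine** the storage is a nonnegative integer, the **height**. The test tells whether it is zero, and an instruction changes it by at most 1. The machine is **input-driven** if $x_1$ always adds 1, $x_2$ always subtracts 1 (leaving zero unchanged), and other letters leave the height alone.

The note [1] contains two main results on finite automata (see also [2]). The first says that, on every graph, most automata can be decoded by an experiment of polynomial length. The second bounds the errors made in predicting an automaton, and Barzdin remarks that it holds for Turing machines too. This leaves a question about the first result: how much storage does it tolerate, and at what cost in length? The later work known to us does not answer it. The studies of random outputs [3] and of learning without resets [4] concern finite automata. The algorithms that learn counter automata [5–7] use resets and a teacher who checks hypotheses.

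We keep the formulation of [1]. An algorithm $\Omega$ is given a black box from a known class of machines. It carries out a **simple** experiment: it feeds in letters, choosing them in the light of the **record** of earlier inputs and outputs. It then names a machine and a configuration, and it **decodes** the box if this configuration is equivalent to the one in which the box was left. In a **multiple** experiment the box may also be reset, and its initial configuration is to be described. Experiments are simple unless stated otherwise. We say that $\Omega$ decodes the class **with frequency** $\delta$ if, for every graph in the class, it decodes at least a fraction $\delta$ of the machines with that graph. Probabilities below refer to a fixed graph with independent uniform outputs. Let $\Omega^*(k)$ be the greatest number of letters used on a machine of the class with $k$ states. As in [1], the algorithms are deterministic and their computation time is not counted.

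**Theorem 1.** *For every $0<\varepsilon<1$ there is an algorithm that decodes input-driven counter machines with frequency $1-\varepsilon$ and satisfies*
$$\Omega^*(k)\le (k/\varepsilon)^{C\log_2\log_2(k/\varepsilon)}\qquad(k\ge4).$$
*Every algorithm that decodes them with a fixed frequency $\delta>0$ has $\Omega^*(k)\ge k^{c\log\log k}$ for large $k$, even if it is told $k$ and may use multiple experiments. Here $C$ and $c$ are positive constants.*

The proof borrows majority voting from [8] and the form of its tests from [9]. The idea that a run through many randomly labelled transitions betrays its end point is used in [3]. We begin with two standard lemmas, a counting argument and the cutting argument for counters (cf. [10]).

Let $\nu(h)$ be the number of machines of the class with $h$ states, and put
$$s=s(h)=\lceil\log_2\nu(h)+4h/\varepsilon\rceil .$$
For counter machines $s=O(h\log h+h/\varepsilon)$.

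**Lemma 1.** *Fix a graph and an algorithm, simple or multiple. With probability at least $1-\varepsilon/2$, for every $h$ and at every moment, if some machine with $h$ states reproduces the record, then the box has executed at most $s(h)$ distinct instructions.*

**Proof.** Fix a machine $H$ with $h$ states, and follow in the graph the inputs that the algorithm would give to $H$. If $H$ causes a violation, the first $s$ distinct instructions met have prescribed outputs. This has probability at most $b^{-s}$. Finally, $\nu(h)b^{-s}\le2^{-4h/\varepsilon}\le\varepsilon/(4h^2)$, and these numbers sum to less than $\varepsilon/2$. ∎

In a **partial** machine or graph some instructions are undefined. The instructions executed by the box form a partial machine, its **executed part**. If there are at most $s$ of them, this machine has at most $s+1$ states.

**Lemma 2.** *Let a partial counter graph have $r$ states. If a given instruction, defined or not, can be called by a word applied at a configuration of height $n$, then it can be called by such a word of length at most $(r+2)^3(n+1)$.*

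**Proof.** Redirect the instruction to a new state in which the counter is run down to zero. Take a shortest run that ends in the new state at height zero. For each level above $n$ that it reaches, note its state at the last visit to that level before a fixed peak and at the first visit after it. If two levels had the same pair of states, we could cut out the ascent and the descent between them. So the height never exceeds $n+(r+1)^2$. No configuration repeats, and the bound follows. ∎

Put $\sigma=(s+3)^6$. Two input-driven machines started at the same height share one counter, and so do a counter machine and a finite automaton. Applying Lemma 2 to the product gives the following.

(A) *In either case, if each machine has at most $s+2$ states and the starting height is $n$, then inequivalent configurations are separated by a word of length at most $\sigma(n+1)$.*

We now describe the algorithm of Theorem 1. It works in stages $h=1,2,\ldots$. In stage $h$ put
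$$K=\sigma^7,\qquad m=\lceil36\log_2K\rceil .$$
Order words by length and then lexicographically. Take any partial input-driven graph with $2m+2$ states and four configurations $\alpha,\alpha',\beta,\beta'$ of height at most $K$. Consider the least word that leads $\alpha$ to $\beta$ and $\alpha'$ to $\beta'$, if it exists and has length at most $K$. Let $W$ consist of all these words and their extensions by one letter. Then $|W|=2^{O(m\log m)}$. Let $W_n$ be the set of words in $W$ of length at most $\sigma^3(n+1)$. It contains the empty word and all letters.

The stage consists of **rounds**. Each starts at height zero, applies a word, and **closes** it by adding letters $x_2$ until the height is zero again. Let $U$ be the set of complete input-driven machines with $h$ states that reproduce the record so far. If $U$ becomes empty, the algorithm passes to the next stage. Put $\eta=1/(2|W|)$.

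Suppose there is a word of length at most $K$ on which no output is given by more than $(1-\eta)|U|$ members of $U$. Then the round is **splitting**, and it applies the least such word. Otherwise the majority gives a **forecast** for every word of length at most $K$, and the round applies a trial, defined as follows.

Let $v$ be a word of length at most $6\sigma^3$ that leads to height $n\le3\sigma^3$. The **type** of a word $c$ with $|c|\le\sigma(n+1)$ consists of the height after $vc$ and the outputs forecast for all $w\in W_n$ when applied after $vc$. Take the least word of each type, and let $P_v$ be the set of all prefixes of these words. The **tests at** $v$ are the words of $P_vW_nW_nX$. They have length at most $3\sigma^3(n+1)$.

A **short trial** is a closed test at the empty word. A **long trial** is a closed word $vt$, where $v$ is a prefix of a short trial and $t$ is a test at $v$. Short trials are among the long ones, and all trials have length at most $K$.

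By the choice of $\eta$, each type is exhibited by more than half of $U$. One member exhibits at most $h$ types of a given height, so there are at most $2h$ such types. The number of trials is therefore at most some $N=2^{O(m\log m)}$, computable in advance. List the trials of each kind, with repetitions, in $N$ entries.

Put $R=2(s+1)N$. A **block** consists of $i$ rounds with short trials, where $0\le i<R$, followed by one round with a long trial. The stage consists of $B$ blocks followed by $B$ further rounds with short trials. A **schedule** specifies $i$ for each block and a list entry for each round. The number $B$, the schedule and the final answer will be fixed after Lemma 6.

The main difficulty is that the box may be far larger than its executed part, and which part is executed depends on the outputs. We therefore cannot treat the outputs of that part as random. Instead we expose them in the order of time.

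Consider the moment when the box first occupies its $j$-th distinct state. Let $O_j$ be the set of these $j$ states, with $O_0=\varnothing$. Call an instruction **$j$-fresh** if it has not been executed by that moment, and a run $j$-fresh if all its instructions are. An instruction that is not $j$-fresh starts in $O_{j-1}$ and ends in $O_j$. We omit $j$ when it is fixed.

A fresh run from $\alpha$ is **narrow** if the fresh runs from $\alpha$ of no greater length execute, all together, at most $s$ distinct instructions. The configuration $\alpha$ is narrow if all fresh runs from it are. For a set $A$ of states, let $A^+$ consist of the end states of narrow runs that start in $A$ at height at most $K$. Then $A\subseteq A^+$ and $|A^+|\le|A|(K+1)(s+1)$.

**Lemma 3.** *With probability at least $1-\varepsilon/2$ the following holds for every $h$ and every $j\le s+1$ for which $O_j$ is defined. Let $\alpha,\alpha',\beta,\beta'$ have states in $O_j^{++}$ and heights at most $K$, with $\alpha$ and $\alpha'$ of equal height. Let $w$ be either the least word giving a fresh run from $\alpha$ to $\beta$, or the least word giving fresh runs from $\alpha$ to $\beta$ and from $\alpha'$ to $\beta'$. If the run from $\alpha$ executes at least $m$ distinct instructions and $\alpha w\ne\alpha'w$, then $w$ separates $\alpha$ and $\alpha'$.*

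**Proof.** Condition on the record up to the moment that defines $O_j$. This determines $O_j^{++}$ and the words $w$, and leaves the outputs of fresh instructions independent and uniform.

Since $\alpha w\neq\alpha'w$, the two runs execute different instructions at every step. Join each such pair of instructions by an edge. If $w$ does not separate $\alpha$ and $\alpha'$, the output is constant on each connected component. A component with $t$ fresh instructions imposes $t$ independent equalities if it also contains another instruction, and $t-1\ge t/2$ otherwise. The probability is thus at most $b^{-m/2}\le K^{-18}$.

There are at most $(s+1)^3(K+1)^3\le K^4$ eligible configurations, and hence at most $2(s+1)K^{16}\le K^{17}$ cases for each $h$. It remains to sum $1/K\le\varepsilon/(4h^2)$ over $h$. ∎

Call a round **quiet** for a partial machine $F$ if it is not splitting and every long trial, applied to the current configuration of $F$, calls only defined instructions and gives the forecast output.

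In the next two lemmas, assume that the conclusions of Lemmas 1 and 3 hold and that stage $h$ is completed with $U\ne\varnothing$. Let $E$ be the executed part of the box at the end of the stage. It has at most $s$ instructions.

**Lemma 4.** *In a round that is quiet for $E$, let a prefix $v$ of a short trial lead to the configuration $\gamma$. Suppose that the state of $\gamma$ lies in $A$, where $A=O_j$ or $A=O_j^+$. Then every instruction on a fresh run from $\gamma$ is executed by some test at $v$. In particular, $\gamma$ is narrow.*

**Proof.** Let $n$ be the height of $\gamma$, and write $P=P_v$. We prove the following claim by induction on $d\le\sigma(n+1)$.

*If $c\in P$, the state of $\gamma c$ lies in $A$, the run of $u$ from $\gamma c$ is fresh, and $|c|+|u|\le d$, then $\gamma cu=\gamma z$ for some $z\in PW_nW_n$.*

This is trivial for $d=0$. By the claim for $d-1$, all runs of the kind described use only instructions executed by tests. These belong to $E$, so the runs are narrow and their states lie in $A^+$.

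The state of $\gamma c'$ also lies in $A^+$ whenever $c'\in P$ and $|c'|\le d$. Indeed, cut the run of $c'$ at its last state in $A$. The first part is labelled by a word of $P$. The second part is fresh, since none of its steps ends in $O_j$.

We may assume that $u$ is the least word giving a fresh run between its two ends. Write $u=w_1\cdots w_r$, where each piece but the last executes exactly $m$ distinct instructions and the last executes at most $m$. Each piece is again the least word giving a fresh run between its ends. It is therefore also least in the partial graph formed by its own instructions, so $w_i\in W_n$. If $r=1$, we are done.

Otherwise we construct $c_1,\ldots,c_{r-1}\in P$ with
$$\gamma c_iw_i=\gamma cw_1\cdots w_i,\qquad |c_iw_i|\le|cw_1\cdots w_i| .$$
Take $c_1=c$, and let $c_{i+1}$ be the least word of the type of $c_iw_i$. The configurations $\gamma c_iw_i$ and $\gamma c_{i+1}$ have equal heights, and their states lie in $A^+\subseteq O_j^{++}$. The forecasts for $w_{i+1}$ after these two words coincide, and both are correct because the round is quiet. By Lemma 3, $\gamma c_iw_iw_{i+1}=\gamma c_{i+1}w_{i+1}$, as required. The word $z=c_{r-1}w_{r-1}w_r$ proves the claim.

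Now suppose that some fresh run from $\gamma$ calls an instruction executed by no test, and take the first such instruction on it. Apply Lemma 2 to the partial graph of fresh instructions that tests do execute. The same instruction is then called after a fresh run shorter than $\sigma(n+1)$. By the claim, some test executes it, a contradiction. ∎

A state $q$ of a partial machine is **settled** if it has two properties:

- no undefined instruction can be called starting from $(q,0)$;
- any two inequivalent configurations reachable from $(q,0)$, of equal height at most $\sigma$, are separated by a word of $W_0$.

This is decidable, and it passes to every state reached from $(q,0)$ at height zero.

Let $\varphi$ map the states of a partial machine to $\{1,\ldots,s+1\}$. A quiet round starting in an unsettled state **respects** $\varphi$ if no short trial ends in a state with a larger value of $\varphi$ and some short trial ends in a state with a smaller value. All other rounds respect $\varphi$ by convention.

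**Lemma 5.** *There is a function $\varphi$ on the states of $E$ that every round of the stage respects.*

**Proof.** Let $\varphi(q)$ be the least $j$ such that $(q,0)$ is the end of a $j$-fresh run from a $j$-narrow configuration with state in $O_j$ and height at most $K$. If there is no such $j$, put $\varphi(q)=s+1$.

Consider a quiet round starting at $(q,0)$. Suppose a short trial meets $O_i$, possibly at its start. Its last configuration with state in $O_i$ is $i$-narrow by Lemma 4, and the rest of the trial is $i$-fresh. So the trial ends in a state with $\varphi\le i$.

Lemma 4 also shows that a witnessing run exists for $q$ itself, since $q$ lies in some $O_i$. Put $j=\varphi(q)$. A short trial that avoids $O_j$ is $j$-fresh and prolongs the witnessing run. Thus no short trial raises $\varphi$.

Suppose that none lowers it. Then none meets $O_{j-1}$. Since $q\in O_j^+$, we can apply Lemma 4 with $A=O_j^+$ and $v$ empty. It shows that every instruction on a fresh run from $(q,0)$ is executed by a short trial, and so ends outside $O_{j-1}$. The next instruction is then fresh as well. By induction, all runs from $(q,0)$ are fresh. They stay in $E$, and their states lie in $O_j^{++}$.

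Let $\alpha,\alpha'$ be inequivalent, reachable from $(q,0)$, and of equal height at most $\sigma$. Let $wx$, with $x\in X$, be the least word separating them. By (A) its length is at most $\sigma^3$. The word $w$ is the least one leading the pair to $(\alpha w,\alpha'w)$. These two configurations differ, and $w$ does not separate $\alpha$ and $\alpha'$. By Lemma 3, each of the two runs executes fewer than $m$ distinct instructions. Hence $wx\in W_0$, and $q$ is settled. ∎

**Lemma 6.** *For a suitable $B=2^{O(m\log m)}$ there is a schedule with the following property. Let $F,F'$ be partial input-driven machines with at most $s+1$ states that reproduce the record of the earlier stages. Suppose that the stage, run on $F$, calls no undefined instruction and ends with $U\neq\varnothing$. Then:*

*(a) if all rounds respect some function $\varphi$, then $F$ is in a settled state after the last block;*

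*(b) if $F'$ gives the same record, and both machines are in settled states after the last block, then their final configurations are equivalent.*

**Proof.** Choose all entries of the schedule independently and uniformly. Call a round a **reduction** if it multiplies $|U|$ by at most $1-\eta$. A splitting round is a reduction, and so is a round that contradicts its forecast. A completed stage contains at most $J=\eta^{-1}\ln\nu(h)$ reductions.

For (a), fix $F$ and $\varphi$. Say that the run is **out** once it has called an undefined instruction, emptied $U$, begun a round in a settled state, or begun a round that does not respect $\varphi$. A run violating (a) is never out during the blocks.

Consider a block that begins while the run is not out, and imagine its short rounds continued indefinitely. Let $\tau$ be the number of rounds before the first one that is not quiet or puts the run out. None of these $\tau$ rounds raises $\varphi$, and each lowers it with probability at least $1/N$. Hence $\mathbf E\tau\le sN$, and $\tau<R$ with probability at least $1/2$. So with probability at least $1/(2R)$ the block has $i=\tau$. In that case its long round is a reduction, or puts the run out, with probability at least $1/N$.

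Thus every block, whatever the past, has probability at least $p=1/(2RN)$ of containing a reduction or ending with the run out. If $S$ counts such blocks, then $\mathbf E\,2^{-S}\le(1-p/2)^B$. A violation requires $S\le J$, so its probability is at most $2^Je^{-pB/2}$.

For (b), fix $F$ and $F'$. Suppose that a round is not splitting, and that both machines are in settled states and agree with the forecast on all short trials. We show that they are equivalent. Let $P$ be the set $P_v$ for empty $v$. For each $u$ with $|u|\le\sigma$ there is $c\in P$, $|c|\le|u|$, such that $c$ and $u$ lead to equivalent configurations in $F$, and likewise in $F'$. To pass from $u$ to $ux$, replace $cx$ by the least word of its type. The two words lead to the same height and the same responses to $W_0$, hence to equivalent configurations in each machine. It follows that both machines answer the last letter of $ux$ as forecast for $cx$. They agree on all words of length at most $\sigma$, and (A) makes them equivalent.

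Consequently, as long as the two settled machines are inequivalent, each of the last $B$ rounds is a reduction or separates them with probability at least $1/N\ge p$. The same bound $2^Je^{-pB/2}$ follows.

The total number of pairs $(F,\varphi)$ and $(F,F')$ is some $Z=2^{O(s\log s)}$. Take $B=\lceil2(J+\ln Z)/p\rceil+1$. Then the probability of any violation is less than 1. ∎

We can now finish the proof of the upper bound. At the start of each stage, the algorithm finds a schedule as in Lemma 6 by exhaustive search. If the stage is completed with $U\ne\varnothing$, it stops. It names the first partial input-driven machine with at most $s+1$ states that reproduces the whole record and was in a settled state after the last block, together with its current configuration. Undefined instructions are filled in arbitrarily, and if there is no such machine the answer is arbitrary.

With probability at least $1-\varepsilon$, the conclusions of Lemmas 1 and 3 hold. By Lemmas 5 and 6(a), the executed part $E$ is then settled after the last block. So a machine of the required kind exists, and by Lemma 6(b) the one named is equivalent to $E$. No undefined instruction of $E$ can be reached any longer, so it is equivalent to the box as well.

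On any box with $k$ states the algorithm stops by stage $k$. Stage $h$ uses at most $2KB(R+1)=2^{O(m\log m)}$ letters, where $m=O(\log(2h/\varepsilon))$. This gives the stated bound.

For the lower bound we modify Moore's combination lock [11]. The counter lets a lock with $O(\ell)$ states have $(\ell-1)!$ different keys. A **key** is an ordering $h_1,\ldots,h_\ell$ of $1,\ldots,\ell$ with $h_\ell=\ell$; put $h_0=0$. The lock has states $u_0,\ldots,u_{\ell-1}$, $d_0,\ldots,d_\ell$ and $e$, with the following transitions.

- At height zero, $x_1$ leads from $d_{h_{i-1}}$ to $u_{h_i-1}$ for $1\le i\le\ell$.
- At positive height, $x_1$ leads from $u_i$ to $u_{i-1}$ for $i\ge1$.
- At positive height, $x_2$ leads from $u_0$ to $d_1$, and from $d_i$ to $d_{i+1}$ for $1\le i<\ell$.
- At height zero, $x_2$ leads from every state to the state $d_0$ of the next lock.
- All other instructions lead to $e$.

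Call the instruction $(d_\ell,\text{zero},x_1)$ **special**. It is executed exactly when the input since entering the lock is
$$x_1^{h_1}x_2^{h_1}\cdots x_1^{h_\ell}x_2^{h_\ell}x_1 .$$
Take $\ell=\lfloor(\log_bk)/(8a)\rfloor-1$. Arrange $\lfloor k/(2\ell+2)\rfloor$ locks in a ring, start in the state $d_0$ of one of them, and pad with unreachable states. Which lock is occupied depends on the input alone.

Choose the keys independently and uniformly. Call a lock **mute** if its special instruction prints $y_2$ and all its other instructions print $y_1$. This has probability $b^{-4a(\ell+1)}\ge k^{-1/2}$, so a mute lock exists with probability $1-o(1)$. Fix all outputs, and all keys except that of the first mute lock.

Until this lock prints $y_2$, the record is that of a machine in which the lock prints only $y_1$. That record has length at most $\Omega^*(k)$, so it executes the special instruction for at most $\Omega^*(k)$ keys. For all remaining keys the algorithm gives the same answer. It is right for at most one of them, because the lock can always be entered again. Averaging gives
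$$\delta\le o(1)+\frac{\Omega^*(k)+1}{(\ell-1)!},$$
which completes the proof of Theorem 1. ∎

Random outputs are essential for the upper bound. A single mute lock shows that decoding all input-driven machines with $k$ states takes $k^{\Omega(k)}$ letters, even when $k$ is known.

We turn finally to storage that the experimenter does not control. For finite automata, simple and multiple experiments both have polynomial length [1]. One hidden counter puts an exponential between them.

**Theorem 2.** *For every $0<\varepsilon<1$, counter machines can be decoded with frequency $1-\varepsilon$ by simple experiments with $\Omega^*(k)\le2^{2^{Ck\log^2k}}$, and by multiple experiments with $\Omega^*(k)\le2^{Ck\log^2k}$, where $k\ge2$ and $C$ depends on $\varepsilon$. For any fixed frequency $\delta>0$ and all large $k$, simple experiments require $\Omega^*(k)\ge2^{2^{ck}}$ and multiple experiments require $\Omega^*(k)\ge2^{ck}$, even if $k$ is known. Here $c>0$ is a constant.*

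**Proof.** We start with the lower bounds. Let $n=\lfloor k/3\rfloor$ and fix a key $z\in X^n$. The initial state raises the counter to 1 and enters a cycle of $2n-1$ states. At positive height every letter advances the machine along the cycle. The first $n-1$ steps of a lap each add 1. The remaining $n$ steps compare the input with $z$, subtracting 1 for a match and adding 1 for a mismatch. At height zero the cycle states lead into a chain of $n$ further states, traversed on any input. Pad with unreachable states.

A lap with $d$ mismatches changes the height by $2d-1$. The height can reach zero only at the end of a lap that spells $z$.

Fix the outputs outside the chain. Until the height reaches zero, the record is the same for all keys. It is the record of the machine in which every step of the cycle adds 1, so its length $T$ is at most $\Omega^*(k)$. Suppose that this record brings the height to zero for exactly $r$ keys.

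For any other key, the chain has not been visited and is still reachable. The answer is then right with probability at most $b^{-n}$. Averaging over keys and outputs shows that, for some choice of the fixed outputs,
$$r\ge(\delta-b^{-n})a^n .$$
Each of these $r$ keys is spelled in some lap, so $T\ge r$. This is the bound for multiple experiments.

In a simple experiment, order the $r$ keys by the time at which they reach zero. Let $N_i$ be the number of laps spelling the $i$-th key up to its own time. Every other lap adds at least 1 to its counter. Hence $N_i\ge1+N_1+\cdots+N_{i-1}$, and $T\ge2^{r-1}$.

For the upper bounds, the **candidates** in stage $h$ are all partial machines with at most $s+1$ states. An undefined instruction is taken to lead to an extra state and to print a new symbol $*$ from then on. Suppose two candidates reproduce the record and are in inequivalent configurations. Apply a shortest word that either separates them or leaves them equivalent, and repeat while such a pair exists. Each pair is treated at most once. Then, if some complete machine with $h$ states reproduces the record, name it and stop. Otherwise pass to the next stage.

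The algorithm stops by stage $k$. Outside the exceptional event of Lemma 1, the executed part of the box is a candidate. It is therefore equivalent to the named machine. In particular it never prints $*$, so it is equivalent to the box.

To bound the length we use the theorem of Böhm, Göller and Jančar [12]: two inequivalent configurations of height zero in a deterministic one-counter automaton are distinguished by a word of length polynomial in its number of states. It applies here with input–output pairs as letters. It extends to heights at most $\sigma$, which can be loaded using additional states.

We claim that a pair $\alpha,\beta$ of heights at most $n$ can be treated with $s^{O(1)}(n+1)$ letters. For a configuration $\beta$, let $\bar\beta$ denote its state in the finite automaton that always uses the instructions for positive height. If $\alpha$ cannot reach height zero, it is equivalent to $\bar\alpha$, and (A) applies. Otherwise Lemma 2 brings it to height zero in at most $\sigma(n+1)$ steps. Suppose the pair still needs treatment, denote it again by $\alpha,\beta$, and let $n'\le n+\sigma(n+1)$ be the height of $\beta$. There are three cases.

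- If $n'\le\sigma$, use [12].
- If $n'>\sigma$ and $\alpha$ is not equivalent to $\bar\beta$, then (A) separates them within $\sigma$ steps. During these steps $\beta$ behaves as $\bar\beta$.
- If $n'>\sigma$ and $\alpha$ is equivalent to $\bar\beta$, then (A) separates $\beta$ from $\bar\beta$ within $\sigma(n'+1)$ steps.

This proves the claim. Heights never exceed the number $t$ of letters already used, so each pair multiplies $t+1$ by at most $s^{O(1)}$. There are $2^{O(s\log s)}$ pairs in a stage, and $s=O(k\log k)$. This gives the bound for simple experiments.

With resets, separate each inequivalent pair of candidates from their initial configurations. By [12] each pair costs $s^{O(1)}$ letters, and the proof of correctness is unchanged. ∎

We have not closed the gap between $k$ and $k\log^2k$ in these exponents.

**Theorem 3.** *Suppose that a storage type has computable operations and tests, finitely many of each, and that equivalence of configurations of its machines is decidable over every finite output alphabet. Then its machines can be decoded with frequency $1-\varepsilon$ for every $\varepsilon>0$. This holds in particular for a stack over a fixed alphabet. For two counters or a Turing tape, no algorithm decodes with any frequency $\delta>0$, even if it is allowed to run forever on the boxes that it fails to decode.*

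**Proof.** Apart from its length estimate, the simple algorithm of Theorem 2 uses only Lemma 1 and decidability of equivalence. For a stack, decidability follows from Sénizergues' theorem that equivalence of deterministic pushdown automata is decidable [13].

For the last assertion we use Kummer's theorem [14]. A set of integers is decidable if, for some $r$, there is an algorithm that takes any $r$ integers and enumerates at most $r$ numbers, one of which is the number of given integers lying in the set.

Suppose that $\Omega$ decodes with frequency $\delta$. Fix $r\ge2/\delta$, and fix $t$ with $b^{-t}\le\delta/2$. Given $r$ programs, construct a graph that ignores its input and simulates them in parallel forever. Two counters suffice for this [15]. When the simulation detects its $i$-th halting, it passes once through the $i$-th of $r$ separate chains of $t$ states.

Let $g$ be the number of programs that halt. Let $p_i$ be the probability that $\Omega$ stops when exactly $i$ chains have been entered. If it stops with $i<g$, it has not seen the outputs of the next chain, and is right with conditional probability at most $b^{-t}$. Hence $p_g\ge\delta/2$.

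The numbers $p_i$ can be computed from below and have sum at most 1. Enumerate each $i$ for which $p_i$ reaches $1/r$. This lists at most $r$ numbers, and $g$ is among them. By Kummer's theorem the halting problem would be decidable, a contradiction. ∎

## CITED LITERATURE

1. Ya. M. Barzdin, On decoding automata in the absence of an upper bound on the number of states, *Dokl. Akad. Nauk SSSR* 190, 1970.
2. B. A. Trakhtenbrot, Ya. M. Barzdin, *Finite Automata: Behavior and Synthesis*, North-Holland, 1973.
3. Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie, Efficient learning of typical finite automata from random walks, *Inform. and Comput.* 138, 1997.
4. R. Rivest, R. Schapire, Inference of finite automata using homing sequences, *Inform. and Comput.* 103, 1993.
5. D. Neider, C. Löding, *Learning visibly one-counter automata in polynomial time*, technical report, RWTH Aachen, 2010.
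6. V. Bruyère, G. A. Pérez, G. Staquet, Learning realtime one-counter automata, TACAS 2022; arXiv:2110.09434.
7. P. Mathew, V. Penelle, A. V. Sreejith, Learning deterministic one-counter automata in polynomial time, arXiv:2503.04525.
8. Ya. M. Barzdin, R. V. Freivald, On the prediction of general recursive functions, *Soviet Math. Dokl.* 13, 1972.
9. M. P. Vasilevskii, Failure diagnosis of automata, *Cybernetics* 9, 1973; T. S. Chow, Testing software design modeled by finite-state machines, *IEEE Trans. Software Eng.* 4, 1978.
10. L. G. Valiant, M. S. Paterson, Deterministic one-counter automata, *J. Comput. System Sci.* 10, 1975.
11. E. F. Moore, Gedanken-experiments on sequential machines, in *Automata Studies*, Princeton, 1956.
12. S. Böhm, S. Göller, P. Jančar, Equivalence of deterministic one-counter automata is NL-complete, STOC 2013; arXiv:1301.2181, Theorem 2.
13. G. Sénizergues, $L(A)=L(B)$? Decidability results from complete formal systems, *Theoret. Comput. Sci.* 251, 2001.
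14. M. Kummer, A proof of Beigel's cardinality conjecture, *J. Symbolic Logic* 57, 1992.
15. M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
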